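# One Author Is Enough to Force a Ranking: Truthful Knowledge Partitions for a Known Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Isotonic Mechanism adjusts review scores using an author's ranking of her own papers. A ranking is known to be the finest question that all authors with convex utilities answer truthfully. We ask what can be elicited from a single author whose utility the conference knows exactly. We prove that any one strictly convex nondecreasing utility already forces every truthful knowledge partition to be a coarsening of the ranking. This holds for partitions with piecewise smooth boundaries and for partitions into convex sets. Outside the exponential family of utilities, it holds for closed sets of any shape and dimension.

We then identify the property of a utility that makes a question truthful. For a smooth utility with positive definite Hessian, not necessarily additive, symmetric, or monotone, a finite convex partition is truthful under Gaussian noise of every variance if and only if it is the Voronoi diagram of an orbit of a reflection group preserving the utility. Rankings are the case of the permutation group.

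## 1. Introduction

Large machine learning conferences have begun to use authors' opinions of their own work as a check on noisy reviews. ICML 2026, for instance, adopted self-rankings to flag submissions for closer attention (Wen et al. 2026). The underlying method is the Isotonic Mechanism of Su (2021, 2026).

An author has $n\ge2$ papers with true scores $R\in\mathbb R^n$, and the conference observes $y=R+z$. The conference announces a *knowledge partition* of $\mathbb R^n$. Before seeing $y$, the author names an element that she claims contains $R$, and the adjusted scores are the projection of $y$ onto that element. She values adjusted scores $x$ at
$$\mathcal U(x)=U(x_1)+\dots+U(x_n).\tag{1}$$
The Isotonic Mechanism uses the $n!$ *isotonic cones* $\{x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\}$. Su proved that this partition is truthful for every nondecreasing convex $U$ and all i.i.d. noise. He also proved that a piecewise smooth partition with the same property must be a coarsening of it.

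### 1.1. A single utility

The second result is proved by letting $U$ range over all nondecreasing convex functions. This suggests that the conference is confined to rankings because it does not know the author. Indeed, Su (2026, Proposition 7) shows that under centered noise the non-monotone utility $U(x)=x^2$ allows a far sharper question: which line through the origin contains $R$? He proposes to design partitions tailored to other utilities.

A prior question appears not to have been studied. *For which utilities can anything beyond a ranking be elicited at all?* Among strictly convex nondecreasing utilities, the answer is essentially none.

**Theorem 1.1** (full statements in Theorems 1 and 2). *Fix one strictly convex nondecreasing $U$. A partition that is truthful for this $U$ under all i.i.d. noise is a coarsening of the ranking if it is piecewise smooth or has convex elements. Unless $U$ is an exponential plus an affine function, no restriction on the shape or dimension of the elements is needed.*

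### 1.2. Why rankings?

If ignorance of the utility does not single out rankings, something else must. To find it, we drop the form (1).

**Theorem 1.2** (full statement in Theorem 3). *A finite convex partition is truthful for $\mathcal U$ under centered Gaussian noise of every variance if and only if it is the Voronoi diagram of an orbit of a finite reflection group that leaves $\mathcal U$ invariant.*

Thus truthfulness forces an exact global symmetry of the utility. Rankings arise because exchanging two papers is a reflection that preserves (1).

### 1.3. Related work

The closest result is Theorem 3 of Su (2026), which requires truthfulness for all convex nondecreasing utilities, full-dimensional elements, and piecewise smooth boundaries. Yan et al. (2025) prove a counterpart for exponential-family scores and partitions cut by hyperplanes. Wen et al. (2026) interpret the utility as an award probability that can be estimated from past conferences, which is one way it could become known.

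In neighboring models, knowledge of preferences does matter. Frankel (2014) derives rankings as a response to unknown preferences, while Chakraborty and Harbaugh (2010) construct informative cheap talk from known ones.

Our tools are classical. The proof of Theorem 1 follows the scheme of Bony's (1969) maximum principle, in which a condition on normal vectors makes a closed set invariant under flows and Lie brackets then enlarge it. Sufficiency in Theorem 3 combines Su's noise-permutation argument with the reflection-group majorization of Eaton and Perlman (1977); the main content of that theorem is necessity. Its first step resembles the link between vanishing spherical means and odd symmetry (Agranovsky and Quinto 1996). Its last step resembles the reflection game of Manecke and Sanyal (2020).

### 1.4. Organization of the paper

Section 2 treats additive utilities, and Section 3 general ones. Section 4 gives two extensions, which are proved in the Appendix. The theorems are proved in Section 5, and Section 6 lists what remains open.

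## 2. Rankings under a known utility

We use a definition broad enough to include both piecewise smooth regions and lines through the origin.

**Definition 1.** A *knowledge partition* $\mathcal S$ is a family of nonempty closed sets, called elements, that cover $\mathbb R^n$. Each element must be the closure of its *private points*, the points lying in no other element.

In particular, distinct elements have disjoint interiors. Let $\Pi_Sy$ be a point of $S$ nearest to $y$, with ties broken by any fixed rule, and put $f_S(y)=\mathcal U(\Pi_Sy)$. Following Su, we call $\mathcal S$ *truthful under the noise $z$* if
$$\mathbb E f_S(R+z)\ge \mathbb E f_{S'}(R+z)\qquad\text{for all }S,S'\in\mathcal S\text{ and }R\in S.$$

**Assumption 1** (Utility). $\mathcal U$ has the form (1) for one fixed strictly convex nondecreasing $U:\mathbb R\to\mathbb R$.

**Assumption 2** (Noise). At least one of the following holds.

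1. $\mathcal S$ is truthful under all finitely supported i.i.d. noise.
2. $U$ is bounded below, and $\mathcal S$ is truthful under all finitely supported i.i.d. noise with mean zero.

Point masses count as noise laws. The first alternative lies within Su's noise model, which permits a nonzero mean. The second covers unbiased reviewers.

Call $U$ *exponential* if $U(t)=\alpha+\beta t+\gamma e^{\lambda t}$ with $\gamma,\lambda>0$.

**Theorem 1.** *Under Assumptions 1 and 2, if $U$ is not exponential, then every element of $\mathcal S$ is a union of isotonic cones. In particular, $\mathcal S$ has at most $n!$ elements.*

No smoothness of $U$ or of the elements is assumed. For exponential utilities we need a geometric condition. Call $x$ a *wall point* if, near $x$, two elements coincide with the two closed sides of a $C^1$ hypersurface through $x$. Call $\mathcal S$ *regular* if wall points are dense in the boundary of every element. Partitions into piecewise smooth regions are regular.

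**Theorem 2.** *Under Assumptions 1 and 2, the conclusion of Theorem 1 also holds for exponential $U$, provided that $\mathcal S$ is regular or all its elements are convex.*

Since the Isotonic Mechanism is truthful, it is the finest truthful mechanism in these classes for each utility separately.

**Remark 1.** Su's necessity proof uses zero noise, and no such proof can work for a single utility. For smooth $U$, let $w'=1/U'$. The nonempty sets $\{x:w(x_i)-w(x_1)=c_i\text{ for }i\ge2\}$ partition $\mathbb R^n$ into curves tangent to $\nabla\mathcal U$. The projection $p$ of $y$ onto any of them satisfies $\langle\nabla\mathcal U(p),y-p\rangle=0$, so $\mathcal U(p)\le\mathcal U(y)$ by convexity. This very fine partition is therefore truthful under zero noise.

**Remark 2.** Exponential utilities need a separate argument. For $U(t)=e^t$, consider the surfaces
$$\{x:(e^{-x_1},\dots,e^{-x_n})\in\operatorname{span}(\mathbf 1,u)\},\qquad 0\ne u\perp\mathbf 1.$$
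They are tangent to $\nabla\mathcal U$ and invariant under translation along $\mathbf 1$. They are thus truthful under every constant noise $z=c\mathbf 1$. Under the first alternative of Assumption 2, this is the only noise that the proof of Theorem 1 uses.

The idea behind Theorem 1 is that truthfulness makes every element invariant under two motions: a common shift of all scores, and the gradient flow of the utility. Unless $U$ is exponential, these motions fail to commute so thoroughly that they connect any two score vectors with the same strict ranking.

## 3. Which questions does a utility allow?

In this section, $\mathcal U$ need not be additive, symmetric, or monotone.

**Assumption 3** (General utility). $\mathcal U:\mathbb R^n\to\mathbb R$ is $C^2$, has a positive definite Hessian everywhere, and satisfies $|\mathcal U(x)|\le Ce^{C\|x\|}$ for some $C$.

**Definition 2.** Let $W$ be a finite group generated by orthogonal reflections in affine hyperplanes. A *$W$-kaleidoscope* is the partition into the Voronoi cells of an orbit $Wv$.

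**Theorem 3.** *Under Assumption 3, the following are equivalent for a finite knowledge partition $\mathcal S$ with convex elements.*

*(a) $\mathcal S$ is truthful under $\mathcal N(0,\sigma^2I)$ noise for every $\sigma>0$.*

*(b) $\mathcal S$ is a $W$-kaleidoscope for some $W$ such that $\mathcal U\circ w=\mathcal U$ for all $w\in W$.*

For the permutation group, a vector $v$ without ties gives the Isotonic Mechanism, and one with ties gives a coarse ranking. Groups permuting papers within fixed blocks give local rankings.

Other groups give other mechanisms. If $\mathcal U$ is also invariant under sign changes, the author will reveal the signs of the $R_i$ and the ranking of the $|R_i|$. For $\mathcal U(x)=\|x\|^2$, every finite reflection group fixing the origin is available.

**Remark 3.** Convexity of the elements cannot be dropped. Take $\mathcal U(x)=\|x\|^2$ on $\mathbb R^4$, and ask which of $(R_1,R_2)$ and $(R_3,R_4)$ is longer. The payoffs of the two answers differ by $\frac12(r_1-r_2)|r_1-r_2|$, where $r_1,r_2$ are the lengths of the two halves of $y$. Under Gaussian noise these lengths are independent and stochastically ordered as the true lengths are. So this question is truthful, although its boundary is curved.

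## 4. Extensions

**Favored papers.** An author may care more about some papers, such as those on which she is first author (Su et al. 2026). Theorem 3 determines when a conference that knows these preferences can correct for them.

**Proposition 1.** *Let $\mathcal U(x)=\sum_iU_i(x_i)$ satisfy Assumption 3, with every $U_i$ increasing. A finite convex partition other than $\{\mathbb R^n\}$ that satisfies Theorem 3(a) exists if and only if $U_i'(\cdot+c)=U_j'$ for some $i\ne j$ and $c\in\mathbb R$.*

For $U_i(t)=w_ie^t$, Theorem 3 shows that the author truthfully ranks the numbers $R_i+\log w_i$. For $U_i(t)=w_i\log(1+e^t)$ with distinct weights, no nontrivial finite convex partition is truthful.

**Partitions into curves.** Theorem 1 uses many noise laws and all of $\mathbb R^n$. For one-dimensional elements, as in Su's example, there is also a local obstruction that needs only small noise of a single shape.

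**Proposition 2.** *Let $\mathcal U$ have the form (1), with $U$ smooth and $U',U''>0$. Let $z$ have i.i.d. bounded, centered, nonconstant coordinates, and let $\mathcal S$ be truthful under $\sigma z$ for all small $\sigma>0$. Suppose that, within some nonempty open set, the elements are the fibers of a smooth submersion to $\mathbb R^{n-1}$. Then $U$ is quadratic on an interval.*

## 5. Proofs

### 5.1. Proof of Theorem 1

We use four lemmas, which are proved after the theorem. If $p$ is a point of $S$ nearest to some $y\notin S$, we call $y-p$ a *normal* of $S$ at $p$.

**Lemma 1.** *Let $\mathcal U$ be strictly convex and $\mathcal S$ truthful under zero noise. If $p$ is a point of $S\in\mathcal S$ nearest to $y\notin S$, then $\mathcal U(p)<\mathcal U(y)$. Moreover, $\langle\nabla\mathcal U(p),y-p\rangle\ge0$ whenever the gradient exists.*

**Lemma 2.** *Let $X$ be a smooth vector field.*

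*(a) If $\langle X(p),\nu\rangle\le0$ for every normal $\nu$ of $S$ at every point $p$, then the forward flow of $X$ preserves $S$.*

*(b) If the forward flow preserves every element of $\mathcal S$, then so does the backward flow.*

For smooth $f:\mathbb R\to\mathbb R$, put $X_f(x)=(f(x_1),\dots,f(x_n))$. The Lie bracket of two such fields is
$$[X_f,X_h]=X_{[f,h]},\qquad [f,h]:=fh'-f'h.$$
A *bump* is a nonzero, nonnegative, smooth function with compact support. Let $\mu$ be the measure $U''$, and put $\mathcal B=\{\mu*\varphi:\varphi\text{ a bump}\}$.

**Lemma 3.** *Under Assumptions 1 and 2, every element is invariant, in both time directions, under the flow of $X_1=\mathbf 1$ and under the flow of $X_{U'*\varphi}$ for every bump $\varphi$.*

**Lemma 4.** *Under Assumption 1, suppose that $U$ is not exponential and that $x$ has distinct coordinates. Then the vectors $X_f(x)$ span $\mathbb R^n$ as $f$ ranges over $\mathcal B$ and its iterated brackets.*

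*Proof of Theorem 1.* We use the Chow–Rashevskii theorem (Agrachev and Sachkov 2004, Chapter 5). It concerns a family of smooth vector fields on a connected open set which, together with their iterated brackets, span $\mathbb R^n$ at every point. It states that any two points are then joined by finitely many integral arcs of fields in the family, each traversed in either direction.

Let $\Omega$ be the interior of an isotonic cone. Since $[1,U'*\varphi]=\mu*\varphi$, Lemma 4 shows that the fields of Lemma 3 satisfy the hypothesis on $\Omega$. An element that meets $\Omega$ therefore contains $\Omega$, and hence its closure. So every isotonic cone lies in some element.

A private point of $S$ lies in some isotonic cone, and the element containing that cone must be $S$. Private points are dense in $S$, and there are finitely many cones. Thus $S$ is the union of the cones it contains. ∎

*Proof of Lemma 1.* For $0<t<1$, the unique point of $S$ nearest to $y_t=p+t(y-p)$ is $p$. An author with ground truth $y_t$ receives $\mathcal U(y_t)$ by telling the truth and $\mathcal U(p)$ by reporting $S$. Hence $\mathcal U(p)\le\mathcal U(y_t)$. Strict convexity at $t=1/2$ gives the first claim, and $t\downarrow0$ gives the second. ∎

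*Proof of Lemma 2.* (a) This is Bony's argument. Let $x(t)$ be an integral curve on a compact time interval with $x(0)\in S$. Put $\delta(t)=\operatorname{dist}(x(t),S)^2$, and let $p\in S$ be nearest to $x=x(t)$. The upper right derivative of $\delta$ is at most
$$2\langle x-p,X(x)\rangle\le2\langle x-p,X(x)-X(p)\rangle\le2L\delta(t),$$
where $L$ is a local Lipschitz constant. Gronwall's inequality gives $\delta\equiv0$.

(b) Let $x$ be a private point of $S$, and obtain $x'$ by flowing backward from $x$. Any element containing $x'$ contains $x$, so it equals $S$. The claim extends to all $x\in S$ by density and continuity of the flow. ∎

*Proof of Lemma 3.* Let $R\in S$ and $c>0$, and choose an element $S'\ni R+c\mathbf 1$. We claim that
$$f_S(R+c\mathbf 1)\ge f_{S'}(R+c\mathbf 1)=\mathcal U(R+c\mathbf 1).\tag{2}$$
Under the first alternative of Assumption 2, take $z=c\mathbf 1$.

Under the second, let each $z_i$ equal $c$ with probability $1-q$ and $-c(1-q)/q$ with probability $q$. This noise is centered. By Lemma 1 and monotonicity, every element $T$ and every realization $y=R+z$ satisfy
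$$n\inf U\le f_T(y)\le\mathcal U(y)\le\mathcal U(R+c\mathbf 1).$$
Letting $q\to0$ in the truthfulness inequality therefore gives (2).

By Lemma 1, (2) forces $R+c\mathbf 1\in S$. Lemma 2(b) extends this to $c<0$.

Now let $\nu$ be a normal of $S$ at $p$. By translation invariance, it is also a normal at every $p+c\mathbf 1$. Lemma 1 gives
$$\sum_i\nu_iU'(p_i+c)\ge0$$
for all but countably many $c$. Integrating against $\varphi(-c)$ gives $\langle X_{U'*\varphi}(p),\nu\rangle\ge0$. Apply Lemma 2 to $-X_{U'*\varphi}$. ∎

*Proof of Lemma 4.* By strict convexity $\mu$ has full support, so every $b\in\mathcal B$ is strictly positive. Since $U'\ge0$, every such $b$ is integrable on $(-\infty,0]$.

Suppose that some $\nu\ne0$ is orthogonal to all the vectors $X_f(x)$. The family $\mathcal B$ is translation invariant. Hence each of its members and iterated brackets satisfies
$$\sum_i\nu_if(x_i+t)=0\qquad\text{for all }t\in\mathbb R.\tag{3}$$
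Discard the indices with $\nu_i=0$, and relabel the rest so that $x_1<\dots<x_m$.

*Step 1: nonzero solutions of (3) cannot decay too fast.* Choose $K>0$ with
$$\sum_{i<m}|\nu_i/\nu_m|\,e^{-K(x_m-x_i)}\le\tfrac12.$$
Let $f$ be a continuous solution with $f(t)=O(e^{Kt})$ as $t\to-\infty$. Then $N_T=\sup_{t\le T}e^{-Kt}|f(t)|$ is finite for each $T$. Solving (3) for its last term gives $N_T\le N_T/2$. Thus $f\equiv0$.

*Step 2: members of $\mathcal B$ decay exponentially.* Fix $b\in\mathcal B$, and let
$$B(s)=\int_{-\infty}^0e^{-st}b(t)\,dt.$$
This function is bounded on $\operatorname{Re}s\le0$. Multiplying (3) by $e^{-st}$ and integrating over $t<0$ gives
$$\Big(\sum_i\nu_ie^{sx_i}\Big)B(s)=-\sum_i\nu_ie^{sx_i}\int_0^{x_i}e^{-st}b(t)\,dt.$$
The right side is entire, and the factor on the left is a nonzero entire function. So $B$ continues meromorphically, and boundedness excludes a pole at $0$.

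By Landau's theorem, the Laplace transform of a nonnegative function is singular at its abscissa of convergence, if that is finite (Widder 1941, Chapter II, §5). The integral defining $B(\varepsilon)$ therefore converges for some $\varepsilon>0$. Tonelli's theorem gives $\int_{-\infty}^0e^{-\varepsilon t}\,d\mu(t)<\infty$. Consequently, every member of $\mathcal B$ and each of its derivatives is $O(e^{\varepsilon t})$ as $t\to-\infty$.

*Step 3: long brackets vanish.* A bracket of $k$ members of $\mathcal B$ is a linear combination of products of $k$ such functions, so it is $O(e^{k\varepsilon t})$. By Step 1, it vanishes when $k\varepsilon\ge K$.

Choose a nonzero bracket $h$ of maximal length, counting members of $\mathcal B$ as having length one. For every $b\in\mathcal B$,
$$0=[b,h]=b^2(h/b)'.$$
All members of $\mathcal B$ are thus proportional. In particular, each is proportional to its own translates, so they are all multiples of one function $e^{\lambda t}$. Letting $\varphi$ tend to a point mass shows that $\mu$ is a positive multiple of $e^{\lambda t}dt$, with $\lambda>0$ by integrability. Then $U$ is exponential, a contradiction. ∎

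### 5.2. Proof of Theorem 2

**Lemma 5.** *Under Assumptions 1 and 2 with exponential $U$, every wall point has two equal coordinates.*

*Proof of Theorem 2.* As in the proof of Theorem 1, it suffices to show that the interior $\Omega$ of each isotonic cone lies in one element. If $\mathcal S$ is regular, Lemma 5 shows that $\Omega$ meets the boundary of no element. The claim follows because $\Omega$ is connected.

Suppose instead that the elements are convex. A normal $\nu$ at $p$ is orthogonal to $\mathbf 1$ by Lemma 3, so Lemma 1 gives $\sum_i\nu_ie^{\lambda p_i}\ge0$. By Lemma 2(a), an element containing $x\in\Omega$ contains the curve
$$t\mapsto\big(-\lambda^{-1}\log(e^{-\lambda x_i}+t)\big)_{i=1}^n,\qquad t\ge0.$$
The functions $1/(e^{-\lambda x_i}+t)$ are linearly independent, so this curve lies in no hyperplane. Every element meeting $\Omega$ thus has nonempty interior, and there are only countably many of them.

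Let $E$ be the relatively closed set of points of $\Omega$ that are interior to no element. If $E$ is empty, connectedness finishes the proof. Otherwise, Baire's theorem gives $x\in E$, an open neighborhood $N\subset\Omega$ of $x$, and an element $S$ with $N\cap E\subset S$.

Near its boundary point $x$, the convex set $S$ is the epigraph of a continuous function. We may therefore shrink $N$ so that $N\setminus S$ is connected. This set is covered by the disjoint interiors of other elements, so it lies in a single element $S'$. A hyperplane separating $S$ and $S'$ then exhibits $x$ as a wall point, contrary to Lemma 5. ∎

*Proof of Lemma 5.* Let $\Sigma$ be the local hypersurface between $S$ and $S'$, with continuous unit normal $\nu(\cdot)$ pointing into $S$. For $y$ near a point of $\Sigma$, one of the two projections is $y$ itself. The other is a point $p\in\Sigma$ with $y-p=d\,\nu(p)$ for some real $d$.

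Lemma 1 gives $d\,\langle\nabla\mathcal U(p),\nu(p)\rangle\ge0$. Approaching each point of $\Sigma$ from both sides, and also using Lemma 3, we obtain
$$\langle\nabla\mathcal U,\nu\rangle=0\quad\text{and}\quad\langle\mathbf 1,\nu\rangle=0\qquad\text{on }\Sigma.\tag{4}$$

Fix $x\in\Sigma$, and write $\nu=\nu(x)$ and $\psi(t)=t|t|$. For $y=x+\epsilon z$, we have $d=\epsilon\langle\nu,z\rangle+o(\epsilon)$. Taylor expansion at $p$ and (4) give
$$f_S(y)-f_{S'}(y)=\tfrac12\epsilon^2\,\nu^\top\nabla^2\mathcal U(x)\nu\;\psi(\langle\nu,z\rangle)+o(\epsilon^2).$$
Both elements contain $x$, so their expected payoffs at $x$ are equal. Thus $\mathbb E\psi(\langle\nu,z\rangle)=0$ for all centered, finitely supported i.i.d. noise. Since $\nu\perp\mathbf 1$, centering is immaterial.

Take the noise law $\sum_{j=1}^nq_j\delta_{t_j}$. The expectation is a homogeneous polynomial in $q$ that vanishes on the simplex, and hence identically. Its coefficient of $q_1\cdots q_n$ gives
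$$\sum_\pi\psi(\langle\pi\nu,t\rangle)=0\qquad\text{for all }t\in\mathbb R^n,\tag{5}$$
where $\pi$ ranges over coordinate permutations.

Suppose that $-\nu$ is not a permutation of $\nu$. Near a generic point of $\nu^\perp$, the left side of (5) is then a polynomial plus a positive multiple of $\psi(\langle\nu,t\rangle)$. Such a function is not $C^2$, a contradiction. So there is an involution $\tau$ of the indices with $\nu_{\tau(i)}=-\nu_i$ for all $i$.

For each of the finitely many involutions, this condition defines a closed subset of $\Sigma$. Every nonempty open piece of $\Sigma$ therefore contains a smaller one on which a single $\tau$ works. Take a point $x$ there and an index $i$ with $\nu_i(x)\ne0$, and put $j=\tau(i)\ne i$.

The constant vector $e_i+e_j$ is tangent to the whole piece. The piece is therefore locally invariant under translation along that vector, and $\nu$ is constant along the translation. Differentiating the first identity of (4) in this direction gives
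$$\nu_i\big(U''(x_i)-U''(x_j)\big)=0.$$
As $U''$ is injective, $x_i=x_j$. Points with a tie are thus dense in $\Sigma$. They form a closed set, so they fill $\Sigma$. ∎

### 5.3. Proof of Theorem 3

*Proof that (a) implies (b).* We may assume that there are at least two elements. Letting $\sigma\to0$ gives truthfulness under zero noise, so Lemma 1 applies.

Since the partition is finite, the private points of an element form an open set, and every element has dimension $n$. Each element is a polyhedron, namely the intersection of half-spaces separating it from the others. Call two elements *adjacent* if their intersection has dimension $n-1$. Every facet contains such an intersection. The adjacency graph is connected, as one sees by following a generic segment.

*Step 1: payoff differences are odd.* Let $S,S'$ be adjacent across a hyperplane $H$, let $\rho$ be the reflection in $H$, and put $D=f_S-f_{S'}$. Choose orthonormal coordinates $y=(y',y_n)$ in which $H=\{y_n=0\}$.

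Truthfulness gives $\mathbb ED(y)=0$ under each law $\mathcal N(x,\sigma^2I)$ with $x\in S\cap S'$ and $\sigma>0$. These laws form an exponential family with statistic $(y',\|y\|^2)$, and their natural parameters contain an open set. The statistic is therefore complete. The continuous function $D+D\circ\rho$ depends only on this statistic and has mean zero under each law. Hence
$$D(y)+D(\rho y)=0\qquad\text{for all }y.\tag{6}$$
In particular, $f_S=f_{S'}$ on $H$. Lemma 1 then gives $S\cap H=S'\cap H$, so the two elements share a whole facet. Applying Lemma 1 to both elements shows that $\nabla\mathcal U$ is parallel to $H$ along this facet.

*Step 2: the elements are cones with a common apex.* Let $L$ be the lineality space of $S$, that is, the largest linear subspace with $S+L=S$. Each minimal face of $S$ is a translate of $L$, and the normals of the facets containing it span $L^\perp$. By Step 1, $\nabla\mathcal U\in L$ on that face.

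The point where the face meets $L^\perp$ is therefore a critical point of the strictly convex function $\mathcal U|_{L^\perp}$. There is at most one such point. So $S$ has a unique minimal face, which lies in all its facets.

Adjacent elements share a facet and hence share this minimal face. By connectedness, all elements do. Move the origin into it. Every element is now a cone with lineality space $L$, and $\nabla\mathcal U(0)\in L$.

*Step 3: adjacent elements are mirror images.* Put $Q=\nabla^2\mathcal U(0)$. Projection onto each element is positively homogeneous and leaves $\langle\nabla\mathcal U(0),y\rangle$ unchanged. Therefore
$$\lim_{\epsilon\downarrow0}2\epsilon^{-2}D(\epsilon y)=\|Q^{1/2}\Pi_Sy\|^2-\|Q^{1/2}\Pi_{S'}y\|^2.$$

Let $\nu$ be a facet normal. Differentiating $\langle\nabla\mathcal U,\nu\rangle=0$ along the facet at the origin shows that $\nu$ is an eigenvector of $Q$. Every element is thus a product of cones in the eigenspaces of $Q$. It follows that $Q^{1/2}$ commutes with $\Pi_S$, $\Pi_{S'}$, and $\rho$. By (6), the function $\|\Pi_Sy\|^2-\|\Pi_{S'}y\|^2$ is odd under $\rho$.

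Write $d_A$ for the distance to a set $A$, and put $T=\rho S'$. Closed convex cones satisfy $\|\Pi_Ay\|^2=\|y\|^2-d_A(y)^2$, so
$$d_S(y)^2+d_S(\rho y)^2=d_T(y)^2+d_T(\rho y)^2.\tag{7}$$
The sets $S$ and $T$ lie on the same side of $H$, and (7) gives $d_S=d_T$ on $H$. For $y$ on the other side,
$$d_S(y)=\min_{h\in H}\{\|y-h\|+d_S(h)\}=d_T(y).$$
Equation (7) now gives $d_S=d_T$ everywhere. Thus $S'=\rho S$.

*Step 4: the reflection preserves the utility on $S$.* Put $V=\mathcal U-\mathcal U\circ\rho$. Since $\Pi_{S'}=\rho\,\Pi_S\,\rho$, equation (6) reads
$$V(\Pi_Sy)+V(\Pi_S\rho y)=0.$$
Hence $V(\Pi_Sh)=0$ for $h\in H$. For $y\in S$, the segment from $\rho y$ to $\Pi_S\rho y$ meets $H$ at a point with the same projection. So $V(\Pi_S\rho y)=0$, and therefore $V(y)=0$.

*Step 5: the symmetry is global.* Call an element $A$ *good* if $\rho A$ is an element and $\mathcal U\circ\rho=\mathcal U$ on $A$. We have shown that $S$ is good.

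Let $A$ be good. By Step 3, any neighbor of $A$ is $\tau A$ for a reflection $\tau$ in a facet of $A$. The map $\rho\tau\rho$ is a reflection in a facet of the element $\rho A$, so $\rho\tau A$ is an element. For $x\in A$, Step 4 gives
$$\mathcal U(\rho\tau x)=\mathcal U(\rho x)=\mathcal U(x)=\mathcal U(\tau x).$$
Thus $\tau A$ is good, and by connectedness every element is good.

Let $W$ be generated by all facet reflections. It preserves $\mathcal U$ and permutes the elements transitively. It is finite, because it fixes $L$ pointwise and permutes the finitely many unit facet normals, which span $L^\perp$.

Let $v_S$ be the centroid of the intersection of $S$ with the unit ball. It is interior to $S$, and these points form one orbit of $W$. Each facet hyperplane of $S$ is the bisector of $v_S$ and the centroid of a neighbor. So the Voronoi cell of $v_S$ lies in $S$. The Voronoi cells cover $\mathbb R^n$, so that cell contains all private points of $S$ and equals $S$. ∎

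*Proof that (b) implies (a).* Put the origin at a fixed point of $W$, and let $S$ be the cell of an orbit point $v$. Let $\Phi$ consist of the unit normals $\alpha$ of reflections in $W$ with $\langle\alpha,v\rangle>0$. Then
$$S=\{x:\langle\alpha,x\rangle\ge0\text{ for all }\alpha\in\Phi\}.$$
One inclusion follows by comparing $v$ with its reflections. For the other, a generic point $x$ of the right side lies in the same closed chamber of $W$ as $v$. This implies $\langle x,v\rangle\ge\langle x,wv\rangle$ for all $w\in W$ (Humphreys 1990, §1.12).

The projection $p=\Pi_Sy$ has the form $p=y+\sum_{\alpha\in\Phi}c_\alpha\alpha$, where $c_\alpha\ge0$ and $c_\alpha\langle\alpha,p\rangle=0$. By convexity and reflection invariance, $\langle\nabla\mathcal U(p),\alpha\rangle\ge0$, with equality when $\langle\alpha,p\rangle=0$. These are the optimality conditions showing that
$$f_S(y)=\min\{\mathcal U(y+u):u\in\operatorname{cone}\Phi\}.$$
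Hence $f_S$ is nondecreasing in each direction $\alpha\in\Phi$.

If $R\notin S$, choose $\alpha\in\Phi$ with $\langle\alpha,R\rangle<0$. The corresponding reflection satisfies $\rho R=R+t\alpha$ with $t>0$. Since $\rho z$ has the law of $z$,
$$\mathbb Ef_{\rho S}(R+z)=\mathbb Ef_S(R+t\alpha+z)\ge\mathbb Ef_S(R+z).$$
Also, $\langle R,\rho v\rangle>\langle R,v\rangle$. Repeating this step must therefore end at an element containing $R$, and the payoff never decreases along the way. This proves truthfulness at private points, and continuity gives it everywhere. ∎

## 6. Discussion

Within the projection framework, exact knowledge of a strictly convex nondecreasing utility gives the conference essentially no question beyond a ranking. What determines the truthful finite convex partitions is the reflection symmetry of the utility.

One case under Assumptions 1 and 2 is not settled here: an exponential utility together with a partition that is neither regular nor convex. Remark 2 shows that constant noise cannot settle it. We also do not treat utilities with affine pieces, such as $\max\{t,0\}$. Some curvature is necessary, because for linear $U$ every partition whose elements are invariant along $\mathbf 1$ is truthful.

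Finally, Theorem 1 lets the true scores range over all of $\mathbb R^n$ and keeps least-squares projection as the estimator. It says nothing about restricted ranges of scores or about other estimators, where a known utility may still be useful.

## Appendix

*Proof of Proposition 1.* By Theorem 3, a nontrivial truthful partition exists if and only if some reflection $\rho$ preserves $\mathcal U$.

The linear part of such a reflection preserves the range of $\nabla\mathcal U$, which is the open box $\prod_iU_i'(\mathbb R)\subset(0,\infty)^n$. This box has a facet normal to each coordinate axis and no facets in other directions. So the linear part is a signed permutation. Positivity excludes sign changes, and a permutation that is a reflection is a transposition.

The mirror of $\rho$ is thus $\{x_i-x_j=c\}$ for some $i\ne j$ and $c$. Invariance under the reflection in this hyperplane reads
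$$U_i(x_j+c)+U_j(x_i-c)=U_i(x_i)+U_j(x_j)\qquad\text{for all }x_i,x_j.$$
This holds exactly when $U_i(\cdot+c)-U_j$ is constant. ∎

*Proof of Proposition 2.* Work near a point of the given open set, where projections onto nearby fibers are unique and smooth. Letting $\sigma\to0$ and arguing as in Lemma 1 shows that the fibers are tangent to $\nabla\mathcal U$.

Parametrize one fiber by arclength as $\gamma(s)$, with curvature vector $\kappa=\gamma''$. Along it, write $\nabla\mathcal U=w\gamma'$ and $Q=\nabla^2\mathcal U$. A one-parameter family of neighboring fibers has the form $\gamma+\epsilon\xi+O(\epsilon^2)$ with $\xi\perp\gamma'$. The value $\xi(s_0)$ can be any normal vector. Since these fibers are also tangent to $\nabla\mathcal U$, the vectors $w\xi'$ and $Q\xi$ have the same normal component.

Let $y=\gamma(s)+v$ with $v\perp\gamma'(s)$. Differentiating the orthogonality condition for its projection shows that the parameter of the projection moves at rate $\langle v,\xi'\rangle/(1-\langle v,\kappa\rangle)$. The derivative of the payoff at $\epsilon=0$ is therefore
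$$G(y)=\frac{\langle v,Q\xi\rangle}{1-\langle v,\kappa\rangle}.$$
Truthfulness gives $\mathbb EG(\gamma(s_0)+\sigma z)=0$ for all small $\sigma$. Expanding to second order yields $\Delta G(\gamma(s_0))=0$.

Use the coordinates $(s,v)$ given by a parallel normal frame, and put $h=1-\langle v,\kappa\rangle$. Then
$$\Delta=h^{-1}\partial_s\,h^{-1}\partial_s+\Delta_v-h^{-1}\langle\kappa,\nabla_v\rangle.$$
At $v=0$, this gives
$$\Delta G=2\langle\kappa,Q\xi\rangle-\langle\kappa,Q\xi\rangle=\langle\kappa,Q\xi\rangle.$$
Choosing $\xi(s_0)=\kappa(s_0)$ forces $\kappa(s_0)=0$, because $Q$ is positive definite.

Differentiating $\nabla\mathcal U=w\gamma'$ now gives $Q\gamma'=w'\gamma'$. No coordinate of $\gamma'$ vanishes, so $U''(x_1)=\dots=U''(x_n)$ throughout an open set. Hence $U''$ is constant on an interval. ∎
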